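# Random Residuals and the Quasicentral Path in Linear and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The neighborhoods of the quasicentral path admit residuals that are much larger than the barrier parameter. We prove that random residuals of this kind remove degeneracy by a polynomial margin.

Fix the constraint operator of a linear or semidefinite program of order $n$. Perturb the right-hand side and the cost by Gaussian noise of size $\sigma$, measured in the space of the variables. With probability at least $1-\delta$, every primal-dual solution of norm at most $\rho$ is then unique, strictly complementary and nondegenerate. Its condition number and the reciprocal of its complementarity margin are polynomial in $n$, $\rho$, $1/\sigma$ and $1/\delta$, whatever the constraint operator is.

Two complexity results follow, in exact arithmetic. For any solvable program with a known bound on a solution, an expected $O(\sqrt n\ln(n/\theta))$ interior-point steps give a point from which Newton's method converges quadratically. The limit is a complementary pair whose residuals are $\theta$ times those of a random starting point. If all the data of a normalized program are perturbed, no bound on the solution is needed. With probability at least $1-\delta$, either the perturbed program has no solution or quadratic convergence to its solution is certified within $O(\sqrt n\ln(n/(\sigma\delta)))$ steps.

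**Keywords:** Interior-point methods, semidefinite programming, strict complementarity, nondegeneracy, Newton's method, smoothed analysis.

## 1 Introduction

Newton's method on the optimality conditions of a semidefinite program converges quadratically near a strictly complementary and nondegenerate solution [4]. These properties hold for almost all data (Alizadeh, Haeberly and Overton [3], Pataki and Tunçel [25]), even when the constraint operator is fixed (Drusvyatskiy, Ioffe and Lewis [17]). Genericity does not say by what margin they hold. It therefore does not say how soon fast convergence begins, or how well conditioned the Newton equations are at the limit.

Argáez, Méndez and Velázquez [7] studied the quasicentral path of Argáez and Tapia [8] in linear programming. Three features of their work lead to an answer. They work with a variety of pairs $(x,z)$ on which the multiplier $y$ plays no part. They use the fact that damped Newton steps scale the primal and dual residuals by a common factor, so that every iterate is feasible for a problem perturbed in the direction of the starting point. Finally, their neighborhoods allow residuals of order $\sqrt\mu$ at barrier parameter $\mu$. We therefore ask what happens when the starting point is random and the residuals are deliberately left behind $\mu$.

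Our main result is Theorem 4.3. Let the variables be block-diagonal matrices of order $n$ in a space of dimension $N$. Fix any surjective constraint operator and any $\mu\ge0$, and add Gaussian noise of size $\sigma$ to the remaining data, in the coordinates of Section 2. On the event that the perturbed optimality conditions have a solution $(X,Z)$, we prove three estimates.

- The matrix $X-Z$ has an eigenvalue in $(-t,t)$ with probability at most $\sqrt{nN}\,t/\sigma$.
- The norm of the inverse Newton operator, counted on the event $\|X-Z\|\le\rho$, has expectation at most $3\sqrt N\rho/\sigma$.
- The positive and negative parts of $X-Z$ form a degenerate pair with probability at most $2\sqrt{nN\mu}/\sigma$.

In linear programming the last estimate bounds the probability that $\{i:x_i>z_i\}$ is not a basis. Its threshold is, up to a polynomial factor, the residual size $\sqrt\mu$ allowed in [7]. Theorems 6.2 and 6.3 give the complexity bounds stated in the abstract. Theorem 6.3 also shows that, on solvable perturbed instances, the Douglas–Rachford method converges linearly with polynomial constants, with high probability.

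The closest earlier work is the smoothed analysis of linear programming by Spielman and Teng [27] and by Dunagan, Spielman and Teng [18]. There the constraint matrix is perturbed as well, which destroys its sparsity and structure. Bach, Black, Huiberts and Kafer [9] analyze the simplex method without perturbing the matrix. For linear programs our first estimate resembles the isolation lemmas of Beier and Vöcking [10]. Perturbations have also been used to reach a vertex [19, 21] and to predict active sets [14].

For semidefinite programs, Amelunxen and Bürgisser [5] give an average analysis of the condition of feasibility, which does not control complementarity or degeneracy. General tube estimates [13] depend on an algebraic degree, and the degrees that arise in semidefinite programming are exponential [24]. Local linear convergence of the Douglas–Rachford (ADMM) iteration is known under strict complementarity [20], and smoothed linear rates are known for matrix games [6]. We know of no earlier polynomial smoothed bound for strict complementarity or nondegeneracy in semidefinite programming, even with all the data perturbed.

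The tools come from elsewhere. We use Minty's parametrization [22], in the form of Robinson's normal map [26] and its smoothing [15], together with Stein's identities [11, 28]. The first estimate is a nonlinear analogue of the Wegner estimate for random matrices (see [1]). Controlling the skew part of the derivative of a monotone map by its minors is an idea found in Alberti and Ambrosio [2].

### 1.1 Outline

Section 2 writes the optimality conditions as one monotone equation, and Section 3 states the algorithm. The probabilistic estimates are proved in Section 4. Section 5 gives a test for proximity to a solution, and Section 6 derives the complexity bounds. Section 7 gives examples on sharpness, and Section 8 concludes.

## 2 Problem Formulation

Let $\mathcal V$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal pattern, and let $N=\dim\mathcal V$. It carries the inner product $\langle U,V\rangle=\operatorname{tr}(UV)$ and the Frobenius norm. For linear maps on $\mathcal V$ we write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\operatorname{Tr}$ for the trace.

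Let $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ be surjective, with $1\le m<N$. The primal and dual problems are

$$\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\mathcal A^*y+Z=C,\ Z\succeq0\}.\tag{1}$$

Linear programming is the case of blocks of order one, where $N=n$. For $\mu\ge0$ the perturbed optimality conditions are

$$\mathcal AX=b,\qquad \mathcal A^*y+Z=C,\qquad XZ=\mu I,\qquad X,Z\succeq0.\tag{2}$$

A *solution* of (1) is a solution of (2) with $\mu=0$. We call (1) *solvable* if one exists.

Let $\mathcal L=\ker\mathcal A$. Let $P$ and $Q$ be the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$, and put

$$R=Q-P,\qquad D=\mathcal A^+b-PC,$$

where $\mathcal A^+$ is the pseudoinverse. The map $R$ is an isometry. After elimination of $y$, the linear equations in (2) become $QX-PZ=D$.

We apply scalar functions to matrices through their eigenvalues, and use two standard facts [12]. A 1-Lipschitz function $\phi$ gives a 1-Lipschitz map of $\mathcal V$. If $\phi$ is $C^1$ near the spectrum of $W$, then this map is $C^1$ near $W$. In an eigenbasis of $W$, its derivative multiplies entry $(i,j)$ by the divided difference of $\phi$ at $\lambda_i(W)$ and $\lambda_j(W)$. In particular the derivative is self-adjoint, and it is positive semidefinite if $\phi$ is nondecreasing.

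Define

$$x_\mu(w)=\tfrac12\big(\sqrt{w^2+4\mu}+w\big),\qquad z_\mu(w)=x_\mu(w)-w.$$

The pairs $X,Z\succeq0$ with $XZ=\mu I$ are exactly the pairs $(x_\mu(W),z_\mu(W))$ with $W\in\mathcal V$, and then $W=X-Z$. For $\mu=0$ they are the positive and negative parts $(W_+,W_-)$. Hence (2) is equivalent to

$$F_\mu(W)=D,\qquad F_\mu(W):=Qx_\mu(W)-Pz_\mu(W)=\tfrac12\Big(W+R\sqrt{W^2+4\mu I}\Big).\tag{3}$$

For $\mu>0$, the quasicentral path is the set on which the $Q$-component of this equation holds.

**Property 2.1.** *The map $2F_\mu-\mathrm{id}$ is 1-Lipschitz. Equivalently,*

$$\langle F_\mu(W)-F_\mu(W'),W-W'\rangle\ge\|F_\mu(W)-F_\mu(W')\|^2.\tag{4}$$

*The solution set of (3) is convex. A solution near which $F_\mu$ is $C^1$ with invertible derivative is the only solution.*

*Proof.* The function $\sqrt{w^2+4\mu}$ is 1-Lipschitz, and expanding a square gives (4). The solutions of (3) are the fixed points of the 1-Lipschitz map $W\mapsto2D-R\sqrt{W^2+4\mu I}$, so they form a convex set. A solution with invertible derivative is isolated, and a convex set with an isolated point has no other point. $\square$

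Let $W$ be nonsingular and let $\Omega$ be the derivative of $x_\mu$ at $W$. Then $0\preceq\Omega\preceq\mathrm{id}$ and

$$F_\mu'(W)=Q\Omega+P(\mathrm{id}-\Omega).$$

If $v=F_\mu'(W)U$, it follows that

$$\Omega U-v\in\mathcal L,\qquad (U-\Omega U)-v\in\mathcal L^\perp.\tag{5}$$

The inner product of these two elements is zero, so

$$\langle v,U\rangle=\|v\|^2+\langle\Omega U,U-\Omega U\rangle.\tag{6}$$

**Definition 2.2.** *The* margin *of $W$ is $g(W)=\min_i|\lambda_i(W)|$. When the inverse exists, put $\kappa_\mu(W)=\|F_\mu'(W)^{-1}\|$ and $\kappa=\kappa_0$. We call $W$* regular *if $g(W)>0$ and $F_0'(W)$ is invertible.*

Since $F_\mu$ is 1-Lipschitz, $\kappa_\mu\ge1$. At a solution of (1) we have $g(W)=\lambda_{\min}(X+Z)$, so $g(W)>0$ is strict complementarity. Let $\mathcal V_+$ and $\mathcal V_-$ consist of the matrices in $\mathcal V$ whose range lies in the range of $W_+$ and of $W_-$, respectively.

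**Property 2.3.** *A nonsingular $W$ is regular if and only if*

$$\mathcal L\cap\mathcal V_+=\{0\}\quad\text{and}\quad\mathcal L^\perp\cap\mathcal V_-=\{0\}.$$

*In linear programming this means that $B=\{i:w_i>0\}$ is a basis of the constraint matrix $A$. In that case $\kappa(W)^2=1+\|A_B^{-1}A_{\bar B}\|_2^2$, where $\bar B$ is the complement of $B$.*

*Proof.* For $\mu=0$, the divided differences defining $\Omega$ equal 1 for two positive eigenvalues and 0 for two negative ones. For mixed signs they lie in $(0,1)$. If $F_0'(W)U=0$, then (6) forces the mixed entries of $U$ to vanish. By (5),

$$\Omega U\in\mathcal L\cap\mathcal V_+,\qquad U-\Omega U\in\mathcal L^\perp\cap\mathcal V_-.$$

Conversely, both intersections lie in the kernel of $F_0'(W)$.

In linear programming the two conditions say that the columns of $A_B$ are independent and span $\mathbb R^m$. With $\Gamma=A_B^{-1}A_{\bar B}$ we have

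$$\|F_0'(W)u\|^2=u_B^T(I+\Gamma\Gamma^T)^{-1}u_B+u_{\bar B}^T(I+\Gamma^T\Gamma)^{-1}u_{\bar B},$$

which gives the formula. $\square$

The two conditions are the dual and primal nondegeneracy conditions of [3].

**Remark 2.4.** Start damped Newton steps for (2) at $(X^0,0,Z^0)$, with step lengths $\alpha_j$, and put $\theta=\prod_j(1-\alpha_j)$. As in [7, Property 2.2], the current iterate satisfies the linear equations of the problem with data

$$b_\theta=(1-\theta)b+\theta\mathcal AX^0,\qquad C_\theta=(1-\theta)C+\theta Z^0.\tag{7}$$

We call this the *lagged problem*. Solving it amounts to holding the residuals fixed while $\mu$ goes to zero.

## 3 A Path-Following Algorithm

The algorithm takes ordinary interior-point steps until a test certifies quadratic convergence. For these steps we use the self-dual embedding [16, 29], which is based on the homogeneous system

$$\mathcal AX=\tau b,\qquad\mathcal A^*y+Z=\tau C,\qquad\omega=b^Ty-\langle C,X\rangle.\tag{8}$$

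We need the following known result, obtained by applying the short-step method of Nesterov and Todd [23] to the embedding of [16]. Start at $(X,y,Z,\tau,\omega)=(I,0,I,1,1)$, and let $\nu=(1-c_0/\sqrt{n+1})^k$, where $c_0>0$ is an absolute constant. After $k$ Newton steps, $X,Z\succ0$ and $\tau,\omega>0$. The tuple $(X-\nu I,\,y,\,Z-\nu I,\,\tau-\nu,\,\omega-\nu)$ solves (8), and

$$\langle X,Z\rangle+\tau\omega=(n+1)\nu,\qquad\tau\omega\ge\nu/2.\tag{9}$$

**Algorithm 1**

**Step 1.** Set $(X,y,Z,\tau,\omega)=(I,0,I,1,1)$.

**Step 2. Path following.** Take one step of the short-step method.

**Step 3. Proximity test.** Put $W=(X-Z)/\tau$. If $W$ is regular and

$$\|F_0(W)-D\|\le\frac{g(W)}{16\,\kappa(W)^2},\tag{10}$$

go to Step 4. Otherwise return to Step 2.

**Step 4. Full Newton steps.** Repeat $W\leftarrow W-F_0'(W)^{-1}(F_0(W)-D)$ until the desired accuracy is reached. Return $(W_+,W_-)$.

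**Remark 3.1.** Step 4 solves the usual linearization of (2) at the complementary pair $(W_+,W_-)$, and then restores complementarity. We count iterations in exact arithmetic, with symmetric eigenvalue decompositions available.

## 4 Global Properties under Random Residuals

Throughout this section $\mathcal A$, $\mu\ge0$, $\bar D\in\mathcal V$ and $\sigma>0$ are fixed and arbitrary, and

$$D=\bar D+\sigma G,$$

where $G$ is a standard Gaussian element of $\mathcal V$. This corresponds to $b=\bar b+\sigma\mathcal AG$ and $C=\bar C-\sigma G$. Let $\mathcal S$ be the event that (3) has a solution. We write $\mathbb E[\xi;\mathcal E]$ for the expectation of $\xi$ times the indicator of $\mathcal E$.

**Property 4.1.** *Almost surely on $\mathcal S$, the solution $W$ is unique and nonsingular, and $J=F_\mu'(W)^{-1}$ exists. Moreover, $W$ almost surely avoids any given set of measure zero.*

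*Proof.* The Lipschitz map $F_\mu$ takes null sets to null sets, and the singular matrices form a null set. On the nonsingular matrices $F_\mu$ is $C^1$, so its critical values there form a null set by Sard's theorem. Uniqueness follows from Property 2.1. $\square$

By (6), $\langle v,Jv\rangle\ge\|v\|^2$ for all $v$. We combine this lower bound with upper bounds from integration by parts.

Let $V:\mathcal V\to\mathcal V$ be locally Lipschitz, with $V$ and $V'$ of polynomial growth. Stein's identities of first order [28] and second order [11] state that, with $V$ and $V'$ evaluated at $G$,

$$\mathbb E\operatorname{Tr}V'=\mathbb E\langle G,V\rangle,\tag{11}$$

$$\mathbb E\big(\langle G,V\rangle-\operatorname{Tr}V'\big)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{Tr}(V'V').\tag{12}$$

**Lemma 4.2.** *Let $\Psi:\mathcal V\to\mathcal V$ be Lipschitz, with $\|\Psi(\cdot)\|\le a$. Suppose that, on an open set of full measure, $\Psi$ is $C^1$ with self-adjoint positive semidefinite derivative. Put $\Phi=\Psi'(W)$. Then*

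$$\mathbb E[\operatorname{Tr}(\Phi J);\mathcal S]\le\frac{a\sqrt N}{\sigma},\tag{13}$$

$$\mathbb E\big[(\operatorname{Tr}\Phi J)^2-\operatorname{Tr}(\Phi J\Phi J);\mathcal S\big]\le\frac{(2N+3)a^2}{\sigma^2}.\tag{14}$$

*Both integrands are nonnegative.*

*Proof.* We begin with nonnegativity. Let $\Phi\succeq0$ be self-adjoint, and let $J$ be any operator with positive semidefinite symmetric part. Write $\Phi^{1/2}J\Phi^{1/2}=S+K$, with $S\succeq0$ symmetric and $K$ skew. Then $\operatorname{Tr}(\Phi J)=\operatorname{Tr}S\ge0$, and

$$(\operatorname{Tr}\Phi J)^2-\operatorname{Tr}(\Phi J\Phi J)=(\operatorname{Tr}S)^2-\|S\|_{HS}^2+\|K\|_{HS}^2\ge\|K\|_{HS}^2.\tag{15}$$

The inverse of $F_\mu$ need not be Lipschitz or defined everywhere, so we regularize it. For $0<\eta<1$ put

$$F^\eta=(1-\eta)F_\mu+\eta\,\mathrm{id}=\tfrac{1+\eta}{2}\,\mathrm{id}+\tfrac{1-\eta}{2}(2F_\mu-\mathrm{id}).$$

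By the contraction principle, $F^\eta$ is a bijection of $\mathcal V$ with a Lipschitz inverse $T_\eta$. Since $F^\eta$ is monotone, so is $T_\eta$. Consider the Lipschitz field

$$V(G)=\sigma^{-1}\Psi\big(T_\eta(\bar D+\sigma G)\big),\qquad\|V\|\le\alpha:=a/\sigma.$$

Almost surely $T_\eta$ is differentiable at $D$. Also, $T_\eta(D)$ almost surely lies in the open set of the hypothesis, because $F^\eta$ preserves null sets. Thus

$$V'=\Psi'(T_\eta(D))\,T_\eta'(D).$$

Put $p=\langle G,V\rangle$ and $q=\operatorname{Tr}V'$. By the first paragraph, $q\ge0$ and $q^2-\operatorname{Tr}(V'V')\ge0$.

Since $|p|\le\alpha\|G\|$, identity (11) gives $\mathbb Eq\le\alpha\sqrt N$. Applying (11) to the field $\|G\|V(G)$ gives

$$\mathbb E\big[\|G\|q\big]=\mathbb E\big[(\|G\|-\|G\|^{-1})\,p\big]\le\alpha(N+1).$$

Now (12) and $q\ge0$ yield

$$\mathbb E\big[q^2-\operatorname{Tr}(V'V')\big]=\mathbb E\|V\|^2-\mathbb Ep^2+2\,\mathbb E[pq]\le\alpha^2+2\alpha^2(N+1).$$

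Finally, let $\eta\to0$ along a sequence. Almost surely on $\mathcal S$, Property 4.1 and the implicit function theorem give $T_\eta(D)\to W$ and $T_\eta'(D)\to J$, and $\Psi'$ is continuous at $W$. Hence $V'\to\Phi J$ there. Fatou's lemma proves (13) and (14). $\square$

**Theorem 4.3.** *For all $t>0$ and $\rho>0$,*

$$\text{(a)}\quad\mathbb P\big(\mathcal S,\ g(W)<t\big)\le\frac{\sqrt{nN}\,t}{\sigma},$$

$$\text{(b)}\quad\mathbb E\big[\kappa_\mu(W);\ \mathcal S,\ \|W\|\le\rho\big]\le\frac{3\sqrt N\,\rho}{\sigma},$$

$$\text{(c)}\quad\mathbb P\big(\mathcal S,\ W\text{ is not regular}\big)\le\frac{2\sqrt{nN\mu}}{\sigma}.$$

*Proof.* Each part applies Lemma 4.2 with a different $\Psi$.

(a) Let $\Psi$ be the matrix function of $\max(-t,\min(w,t))$, so that $a=t\sqrt n$. The symmetric part of $J$ is at least the identity, and therefore $\operatorname{Tr}(\Phi J)\ge\operatorname{Tr}\Phi$.

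If $g(W)<t$, choose a unit eigenvector $u$ of $W$, supported in one block, with eigenvalue in $(-t,t)$. Then $\Phi(uu^T)=uu^T$, so $\operatorname{Tr}\Phi\ge1$. The claim follows from (13).

(b) Let $\Psi$ be the projection onto the ball of radius $\rho$ in $\mathcal V$, so that $a=\rho$. The event $\|W\|=\rho$ is null, and $\Phi=\mathrm{id}$ when $\|W\|<\rho$. On the latter event write $J=S+K$ as in (15), so that

$$\|J\|\le\operatorname{Tr}S+\|K\|_{HS}.$$

By (13), the first term contributes at most $\rho\sqrt N/\sigma$ to the expectation. By (14), (15) and the Cauchy–Schwarz inequality, the second contributes at most $\rho\sqrt{2N+3}/\sigma$. Since $N\ge2$, we have $2N+3\le4N$.

(c) For $\mu=0$ this is Property 4.1. Let $\mu>0$, and let $\Psi$ be the matrix function of

$$\phi(w)=\begin{cases}\sqrt\mu-z_\mu(w),&w\ge0,\\ x_\mu(w)-\sqrt\mu,&w\le0.\end{cases}$$

This function is $C^1$, Lipschitz and increasing, with $|\phi|\le\sqrt\mu$. Thus $a=\sqrt{n\mu}$.

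Let $\Omega$ be the derivative of $x_\mu$ at $W$, so that $0\prec\Omega\prec\mathrm{id}$. The subspaces $\mathcal V_\pm$ are invariant under $\Omega$ and $\Phi$. Comparing divided differences gives

$$\Omega\succeq\tfrac12\mathrm{id},\quad\Phi=\mathrm{id}-\Omega\quad\text{on }\mathcal V_+,\qquad\qquad\Omega\preceq\tfrac12\mathrm{id},\quad\Phi=\Omega\quad\text{on }\mathcal V_-.$$

Suppose that $W$ is nonsingular but not regular. By Property 2.3 there is a nonzero $H$ in $\mathcal L\cap\mathcal V_+$ or in $\mathcal L^\perp\cap\mathcal V_-$.

Consider the first case. For $v\in\mathcal V$ and $U=Jv$, (5) gives $\langle H,v\rangle=\langle H,U-\Omega U\rangle$. By the Cauchy–Schwarz inequality and (6),

$$\langle H,v\rangle^2\le\langle H,\Omega^{-1}(\mathrm{id}-\Omega)H\rangle\,\langle\Omega U,U-\Omega U\rangle\le2\langle H,\Phi H\rangle\,\langle v,Jv\rangle.$$

Sum this over $v=\Phi^{1/2}e_j$, where the $e_j$ form an orthonormal basis of $\mathcal V$. The result is

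$$\langle H,\Phi H\rangle\le2\langle H,\Phi H\rangle\operatorname{Tr}(\Phi J).$$

Since $\langle H,\Phi H\rangle>0$, we obtain $\operatorname{Tr}(\Phi J)\ge\frac12$.

In the second case (5) gives $\langle H,v\rangle=\langle H,\Omega U\rangle$, and the same argument applies with $\Omega$ and $\mathrm{id}-\Omega$ exchanged. Now (13) completes the proof. $\square$

**Corollary 4.4.** *Let $\mu=0$, $\rho>0$ and $0<\delta<1$. With probability at least $1-\delta$, either (3) has no solution of norm at most $\rho$, or it has exactly one solution $W$, which is regular and satisfies*

$$g(W)\ge\frac{\delta\sigma}{2\sqrt{nN}},\qquad\kappa(W)\le\frac{6\sqrt N\rho}{\delta\sigma}.$$

*Proof.* By part (a), and by Markov's inequality applied to part (b), each bound fails with probability at most $\delta/2$. $\square$

**Remark 4.5.** Parts (a) and (c) of Theorem 4.3 involve neither $\mathcal A$ nor the size of the solution. In linear programming, (c) bounds by $2n\sqrt\mu/\sigma$ the probability that the central point exists and $\{i:x_i>z_i\}$ is not a basis.

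## 5 Proximity to a Regular Solution

This section is deterministic and follows the usual Newton–Kantorovich pattern. We write $F=F_0$. The first property shows that the residuals and the square root of the duality gap enter on the same footing, as they do in the neighborhoods of [7].

**Property 5.1.** *For all $X,Z\succeq0$,*

$$\|F(X-Z)-D\|\le\|QX-PZ-D\|+\langle X,Z\rangle^{1/2}.$$

*Proof.* Put $W=X-Z$ and $Y=X-W_+=Z-W_-$. Then $QX-PZ=F(W)+RY$, and

$$\|Y\|^2=\langle X,Z\rangle-\langle X,W_-\rangle-\langle W_+,Z\rangle\le\langle X,Z\rangle.\qquad\square$$

In particular, the basis in Remark 4.5 is optimal for the data $F(W)$, which lie within $\sqrt{n\mu}$ of $D$.

**Property 5.2.** *If $W$ and $\tilde W$ are nonsingular, then $\|F'(W)-F'(\tilde W)\|\le\|W-\tilde W\|/g(W)$.*

*Proof.* Write $\{U,V\}=UV+VU$. Let $Y$ and $\tilde Y$ be the derivatives of the matrix absolute value in a direction $H$, at $W$ and $\tilde W$ respectively. Differentiating $|W|^2=W^2$ gives $\{|W|,Y\}=\{W,H\}$. Subtracting the same identity at $\tilde W$,

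$$\{|W|,Y-\tilde Y\}=\{W-\tilde W,H\}-\{|W|-|\tilde W|,\tilde Y\}.$$

The left side has norm at least $2g(W)\|Y-\tilde Y\|$. Since the absolute value is 1-Lipschitz, the right side has norm at most $4\|W-\tilde W\|\|H\|$. The claim follows from $F'(W)H=(H+RY)/2$. $\square$

**Lemma 5.3.** *Let $W$ be regular, with $g=g(W)$ and $\kappa=\kappa(W)$.*

*(i) If $\|\tilde W-W\|\le\beta g/\kappa$ with $\beta<1$, then $\tilde W$ is regular, $g(\tilde W)\ge(1-\beta)g$ and $\kappa(\tilde W)\le\kappa/(1-\beta)$.*

*(ii) If $r=\|\tilde D-F(W)\|\le g/(4\kappa^2)$, then $F(\tilde W)=\tilde D$ has exactly one solution in $\mathcal V$, and $\|\tilde W-W\|\le2\kappa r$.*

*Proof.* In (i), the eigenvalues move by at most $\beta g$, because $\kappa\ge1$. Property 5.2 gives

$$\|\mathrm{id}-F'(W)^{-1}F'(\tilde W)\|\le\beta,$$

and the bound on the inverse follows.

For (ii), consider the map $U\mapsto U-F'(W)^{-1}(F(U)-\tilde D)$ on the closed ball of radius $g/(2\kappa)$ about $W$. By the last inequality it is $\frac12$-Lipschitz. It moves the center by at most $\kappa r\le g/(4\kappa)$, so it maps the ball into itself. Its fixed point lies within $2\kappa r$ of $W$ and is regular by (i). Property 2.1 gives uniqueness in $\mathcal V$. $\square$

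**Theorem 5.4.** *(i) Suppose that $W^0$ is regular and satisfies (10). Then $F(W)=D$ has exactly one solution $W^*$, which is regular. The iterates of Step 4 are well defined and satisfy*

$$\|W^j-W^*\|\le4^{\,1-2^j}\,\|W^0-W^*\|.$$

*(ii) Conversely, let $W^*$ be a regular solution. Every $W$ with $\|F(W)-D\|\le g(W^*)/(32\kappa(W^*)^2)$ is regular and satisfies (10).*

*Proof.* (i) Lemma 5.3(ii) gives a unique solution with $\|W^0-W^*\|\le g(W^0)/(8\kappa(W^0))$. Write $g$ and $\kappa$ for the values at $W^*$. Lemma 5.3(i) gives

$$g/\kappa\ge(7/8)^2\,g(W^0)/\kappa(W^0),$$

so $\|W^0-W^*\|\le g/(4\kappa)$.

Suppose that $e=\|W-W^*\|\le g/(4\kappa)$. Then $g(W)\ge3g/4$ and $\kappa(W)\le4\kappa/3$. Integrating Property 5.2 along the segment from $W$ to $W^*$ bounds the error after one Newton step by

$$\kappa(W)\,\|F(W^*)-F(W)-F'(W)(W^*-W)\|\le\frac{\kappa(W)\,e^2}{2g(W)}\le\frac{\kappa}{g}\,e^2.$$

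The claim follows by induction.

(ii) Apply Lemma 5.3(ii) at $W^*$ with $\tilde D=F(W)$. The unique solution is $W$ itself, so $\|W-W^*\|\le g/(16\kappa)$. Lemma 5.3(i) then shows that $W$ is regular, with

$$\frac{g(W)}{\kappa(W)^2}\ge\Big(\frac{15}{16}\Big)^3\frac{g}{\kappa^2}\ge\frac{g}{2\kappa^2}.\qquad\square$$

**Remark 5.5.** In part (i), $W^0$ and $W^*$ have the same inertia in every block. The test therefore certifies the ranks of the optimal matrices. In linear programming $F$ is linear on each orthant, so one Newton step gives the exact solution.

## 6 Global Convergence Theory

We first bound the work in terms of $g$ and $\kappa$. Besides Algorithm 1 we treat the iteration

$$W\leftarrow W-(F_0(W)-D)=PW_+-QW_-+D,\tag{16}$$

which is the Douglas–Rachford method for (1) with unit parameter.

**Theorem 6.1.** *Let (1) have a regular solution $W^*=X^*-Z^*$. Put $g=g(W^*)$, $\kappa=\kappa(W^*)$ and $\ell=1+\operatorname{tr}|W^*|$.*

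*(i) Algorithm 1 reaches Step 4 after $O(\sqrt n\ln(n\ell\kappa/g))$ iterations.*

*(ii) Let $0<\epsilon<1$. Iteration (16), started at zero, satisfies $\|W-W^*\|\le\epsilon\|W^*\|$ once it has taken at least $16\kappa^4\ell^2/g^2+8\kappa^2\ln(1/\epsilon)$ steps.*

*Proof.* (i) Substitution shows that any two solutions of (8) satisfy

$$\langle X,\tilde Z\rangle+\langle\tilde X,Z\rangle+\tau\tilde\omega+\tilde\tau\omega=0.$$

Apply this to $(X^*,y^*,Z^*,1,0)$ and the shifted iterate of Section 3. We obtain

$$\langle X,Z^*\rangle+\langle X^*,Z\rangle+\omega=\nu\ell.$$

Hence $\omega\le\nu\ell$, and (9) gives $\tau\ge1/(2\ell)$.

The first two equations of (8), for the shifted iterate, give $QX-PZ-\tau D=\nu(RI-D)$. Since $F_0(0)=0$, we have $\|D\|\le\|W^*\|\le\ell-1$, so $\|RI-D\|\le\sqrt n\,\ell$. Apply Property 5.1 to $(X/\tau,Z/\tau)$ and use (9):

$$\|F_0(W)-D\|\le2\sqrt n\,\ell^2\nu+2\ell\sqrt{(n+1)\nu}\le5\ell^2\sqrt{n\nu}.$$

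By Theorem 5.4(ii), the test succeeds once this is at most $g/(32\kappa^2)$. The formula for $\nu$ gives the count.

(ii) Put $e=\|W-W^*\|$ and $r=\|F_0(W)-D\|$. By (4), each step lowers $e^2$ by at least $r^2$. Hence at most $16\kappa^4\ell^2/g^2$ steps have $r>g/(4\kappa^2)$. At every other step Lemma 5.3(ii) gives $e\le2\kappa r$, so $e^2$ is multiplied by at most $1-1/(4\kappa^2)$. $\square$

Next we take an arbitrary solvable problem, however degenerate, and put the randomness in the starting point. Given $\zeta>0$, draw a standard Gaussian $G$ repeatedly until $\|G\|\le2\sqrt N$, and set

$$X^0=\zeta\Big(I+\frac{G}{4\sqrt N}\Big),\qquad Z^0=\zeta\Big(I-\frac{G}{4\sqrt N}\Big).\tag{17}$$

**Theorem 6.2.** *Suppose that (1) has a solution with $X^*,Z^*\preceq\zeta I$. Fix $0<\theta\le1$, and form the lagged problem (7) from the point (17).*

*(i) Almost surely the lagged problem has exactly one solution $W$, and it is regular. Moreover,*

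$$\operatorname{tr}|W|\le6n\zeta,\qquad\mathbb E\,\kappa(W)\le\frac{96\,nN}{\theta},\qquad\mathbb P\big(g(W)<t\zeta\big)\le\frac{6\sqrt n\,N\,t}{\theta}\quad(t>0).$$

*(ii) For each fixed $\mu>0$, let $(X,Z)$ be its central point. Then $X-Z$ is regular with probability at least $1-11N\sqrt{n\mu}/(\theta\zeta)$.*

*(iii) Algorithm 1, applied to the data $(\mathcal A,b_\theta/\zeta,C_\theta/\zeta)$, reaches Step 4 after an expected $O(\sqrt n\ln(n/\theta))$ iterations. After multiplication by $\zeta$, its iterates then converge quadratically to a complementary pair. The residuals of this pair in (1) are $\theta$ times those of $(X^0,0,Z^0)$.*

*Proof.* The eigenvalues of $X^0$ and $Z^0$ lie in $[\zeta/2,3\zeta/2]$, and $\langle X^0,Z^0\rangle\le n\zeta^2$. The matrices

$$X'=(1-\theta)X^*+\theta X^0,\qquad Z'=(1-\theta)Z^*+\theta Z^0$$

are feasible for the lagged problem, and both are at least $\theta\zeta I/2$. By strict feasibility, the lagged problem has a solution, and it has a central point for every $\mu>0$.

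For any solution $(X,Z)$ we have $\langle X-X',Z-Z'\rangle=0$. Therefore

$$\frac{\theta\zeta}{2}(\operatorname{tr}X+\operatorname{tr}Z)\le\langle X,Z'\rangle+\langle X',Z\rangle=\langle X',Z'\rangle\le3\theta(1-\theta)n\zeta^2+\theta^2n\zeta^2.$$

This gives $\operatorname{tr}|W|\le6n\zeta$.

In the coordinates of (3), the lagged data are

$$(1-\theta)D+\theta\zeta RI+\sigma G,\qquad\sigma=\frac{\theta\zeta}{4\sqrt N}.$$

An unconditioned $G$ satisfies $\|G\|\le2\sqrt N$ with probability at least $3/4$. Conditioning on this event multiplies the bounds of Theorem 4.3 by at most $4/3$. Taking $\rho=6n\zeta$ proves (i) and (ii).

Division of $b_\theta$ and $C_\theta$ by $\zeta$ divides $W$ by $\zeta$ and leaves $\kappa$ unchanged. For the scaled problem, (i) gives $\ell\le6n+1$ and $\mathbb E\ln(n\ell\kappa/g)=O(\ln(n/\theta))$. Theorems 6.1 and 5.4 give the count and the convergence in (iii). The statement about the residuals follows from (7). $\square$

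Finally we consider the classical smoothed model, in which the constraint operator is perturbed too. Here the size of the solution can also be controlled.

**Theorem 6.3.** *There is an absolute constant $c$ with the following property. Let $1\le m<N$, $0<\sigma\le1$ and $0<\delta<1$. Take arbitrary data with $\|\bar A_i\|,\|\bar C\|,|\bar b_i|\le1$. Obtain $A_i$, $C$ and $b_i$ by adding $\sigma$ times independent standard Gaussians. With probability at least $1-\delta$, either (1) is not solvable, or it has exactly one solution $W$, which is regular and satisfies*

$$\max\{\operatorname{tr}|W|,\ \kappa(W),\ 1/g(W)\}\le\Big(\frac{n}{\sigma\delta}\Big)^c.$$

*In the second case, Algorithm 1 reaches Step 4 within $O(\sqrt n\ln(n/(\sigma\delta)))$ iterations. Iteration (16), started at zero, reaches relative accuracy $\epsilon\le1/2$ within $(n/(\sigma\delta))^{O(1)}\ln(1/\epsilon)$ steps.*

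*Proof.* Almost surely $\mathcal A$ is surjective and $C$ lies outside the span of the $A_i$. For $0<t\le1$ define the self-adjoint invertible map

$$MU=U+t(\operatorname{tr}U)I.$$

On matrices of order $k$, it multiplies the component along $I$ by $1+tk$ and fixes the orthogonal complement. It takes nonzero positive semidefinite matrices to positive definite ones.

We use the following bound. If $\xi$ is normal with variance $\sigma^2$ and $|\mathbb E\xi|\le\sqrt2$, and $a>0$, then the total variation distance between $\xi$ and $(1+a)\xi$ is at most

$$a+\frac{\sqrt2\,a}{\sigma\sqrt{2\pi}}\le\frac{2a}{\sigma}.$$

The two terms account for the changes of variance and of mean. The same bound holds between $\xi$ and $\xi/(1+a)$.

*A primal interior point.* Put $\hat A_i=\operatorname{diag}(A_i,-b_i)$. Let $\mathcal E$ be the event that the equations $\langle\hat A_i,\hat X\rangle=0$ have a nonzero positive semidefinite solution. Let $\mathcal E_t$ be the same event for the matrices $M\hat A_i$. Then $\mathcal E_t\subseteq\mathcal E$, so

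$$\mathbb P(\mathcal E\setminus\mathcal E_t)=\mathbb P(\mathcal E)-\mathbb P(\mathcal E_t)\le2m(n+1)t/\sigma.$$

On $\mathcal E_t$, normalize $\operatorname{tr}\hat X=1$. The matrix $M\hat X$ solves the original equations, and its eigenvalues lie in $[t,2]$. Dividing by its last diagonal entry gives a primal feasible $X'$ with eigenvalues in $[t/2,2/t]$.

*A dual interior point.* Let $\mathcal E'$ be the event that the dual problem is feasible. Let $\mathcal E_t'$ be the same event for the data $M^{-1}A_i$ and $M^{-1}C$. In the same way, $\mathcal E_t'\subseteq\mathcal E'$ and

$$\mathbb P(\mathcal E'\setminus\mathcal E_t')\le2(m+1)nt/\sigma.$$

On $\mathcal E_t'$ there is a dual feasible slack $Z'=MY$ with $Y\succeq0$. It is almost surely nonzero. Thus $Z'\succ0$, and the ratio of its extreme eigenvalues is at most $2/t$.

*The size of a solution.* A solvable instance belongs to $\mathcal E\cap\mathcal E'$. Outside an event of probability at most $5nNt/\sigma$, it therefore has points $X'$ and $Z'$ as above. For any solution $(X,Z)$,

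$$\langle X,Z'\rangle+\langle X',Z\rangle=\langle X',Z'\rangle,\qquad\langle X',Z\rangle=\langle X'-X,C\rangle.$$

The first identity gives $\operatorname{tr}X\le(2/t)\operatorname{tr}X'\le4n/t^2$. The second then gives $\operatorname{tr}Z\le12n\|C\|/t^3$.

Choose $t=\delta\sigma/(15nN)$ and $\Lambda=3N/\sqrt\delta$. The expectation of $\|C\|^2+\sum_i\|A_i\|^2$ is at most $N(N+1)$. Hence $\|C\|\le\Lambda$ and $\|\mathcal A\|\le\Lambda$ outside an event of probability $\delta/3$. Outside a total probability of $2\delta/3$, these bounds hold and every solution satisfies

$$\operatorname{tr}|W|\le\rho:=16n\Lambda/t^3.$$

*Conclusion.* Condition on an operator $\mathcal A$ with $\|\mathcal A\|\le\Lambda$. Then $D$ is Gaussian with covariance

$$\sigma^2\big(\mathcal A^+(\mathcal A^+)^*+P\big)\succeq(\sigma/\Lambda)^2\,\mathrm{id}.$$

It has the law of $\bar D+(\sigma/\Lambda)G$, with $\bar D$ independent of $G$. Condition on $\bar D$ as well, and apply Corollary 4.4 with failure probability $\delta/3$. Since $N\le n^2$ and $n\ge2$, all the resulting bounds are at most a fixed power of $n/(\sigma\delta)$. Theorem 6.1 gives the iteration counts. $\square$

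## 7 Examples

The following linear programs show which features of Theorem 4.3 are necessary.

**Example 7.1 (the margin).** Take $n/2$ independent blocks, each with one constraint $x_1-x_2=b$. Let $\bar b=0$, and let the unperturbed costs be large and positive. The perturbed problem is solvable with probability as close to one as we wish. Each block has the solution $x=(b_+,b_-)$, where $b$ is normal with variance $2\sigma^2$. For $t\le\sigma/n$, the probability that $g(W)<t$ is thus at least a constant times $nt/\sigma$. Part (a) is therefore sharp for linear programming, up to a constant factor.

**Example 7.2 (the condition number).** Let $\rho>8\sigma$ and $A=(-\eta,1)$, where $\sqrt{1+\eta^{-2}}=\rho/(8\sigma)$. Put $\bar W=(\rho/2,-\rho/2)$ and $\bar D=F_0(\bar W)$. On the quadrant containing $\bar W$, the map $F_0$ is linear and $\kappa=\rho/(8\sigma)$, by Property 2.3. If $\|G\|\le2$, the solution lies within $\rho/4$ of $\bar W$. It is then in that quadrant and has norm below $\rho$. This event has probability $1-e^{-2}$, so the expectation in part (b) is at least $\rho/(10\sigma)$. For a fixed constraint matrix, the dependence on $\rho/\sigma$ cannot be improved.

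**Example 7.3 (the scale $\sqrt\mu$).** Take one block of Example 7.1, with unperturbed costs $(2\sqrt\mu,2\sqrt\mu)$. Its unperturbed central point has $x_i=\sqrt\mu/2$ and $z_i=2\sqrt\mu$, so $\{i:x_i>z_i\}$ is empty. By homogeneity and continuity, this persists with probability tending to one as $\sigma/\sqrt\mu\to0$. Thus residuals of smaller order than $\sqrt\mu$ do not suffice in part (c).

**Example 7.4 (exact primal feasibility).** In the same block, keep $b=0$ and perturb only the cost. Whenever $c_1+c_2>0$, the only primal solution is $x=0$, and no solution is regular. A random dual residual alone is therefore not enough. The iterates must be allowed to leave the quasicentral path in the primal direction too.

## 8 Conclusions

Under Gaussian perturbation of the right-hand side and the cost, strict complementarity and nondegeneracy hold with polynomial margins, with high probability, for solutions of polynomial size. This is true for every constraint operator. The residuals of a random infeasible starting point supply such a perturbation. When the operator is perturbed too, the restriction on the size disappears, and we obtain a smoothed bound on the time to quadratic convergence for solvable semidefinite programs.

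The fast convergence proved here is to the solution of the lagged or perturbed problem. We do not claim it for the solution of the original degenerate problem, and we have not treated the detection of infeasibility. Two questions remain open: the best power of $n$ in Theorem 4.3(a) for full matrix blocks, and whether Theorem 6.2 has a deterministic counterpart.
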